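# Spot volatility beyond the rate $n^{-1/8}$: informative microstructure noise and the exact cost of infinite variation jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate $n^{-1/8}$ is commonly regarded as efficient for estimating a semimartingale spot volatility from $n$ noisy prices. We show that it can be improved when the size of the noise is itself a diffusion, and we determine by how much. Let the jumps be stable-like with activity at most $\beta\in(1,2)$. Let $\varsigma$ bound the part of the volatility of volatility that is explained neither by the Brownian motion of the price nor by that of the noise level. The minimax rate is
$$\sqrt{\varsigma}\,n^{-1/8}\ \vee\ n^{-(4-\beta)/16}(\log n)^{(2-\beta)/8}\ \vee\ n^{-1/6}.$$
The middle term, logarithm included, remains a lower bound in fixed models whose coefficients and Lévy measure are completely known. Our estimator allows serially dependent noise and asymmetric jumps with several unknown indices, and it has a feasible central limit theorem. If the volatility and the jump intensities are smooth functions of time and the noise level, rates arbitrarily close to $n^{-1/4}$ are attainable for every $\beta<2$.

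## 1. Introduction

High-frequency prices make it possible to measure the volatility of an asset at a single instant. The efficient log-price is usually modelled as an Itô semimartingale that is recorded with error:
$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dB_s+J_t,\qquad Y_i=X_{i/n}+w_{i/n}\chi_i,\quad 0\le i\le n. \tag{1}$$
Here $J$ is a jump process, $\chi$ is a stationary sequence and $w$ is the noise level. The target is $c_\tau=\sigma_\tau^2$ at a fixed time $\tau\in(0,1)$.

Jumps are most troublesome when their activity index exceeds one, so that they have infinite variation. The estimates of Aït-Sahalia and Jacod (2009) lie roughly between 1.4 and 1.8. For unrestricted jumps of this kind, Jacod and Reiß (2014) proved that the usual rate for integrated volatility is lost. Jacod and Todorov (2014, 2016) recovered it for stable-like jumps by means of the empirical characteristic function. For spot volatility without noise, Boniece, Figueroa-López and Zhou (2025) obtain the rate $n^{-1/4}$ for indices below $20/11$.

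Noise is usually handled by pre-averaging (Jacod et al., 2009). Figueroa-López and Wu (2024) obtain the rate $n^{-1/8}$ for $c_\tau$ when the index is below $3/2$. Liu and Liu (2022) reach this rate up to a logarithm under dependent noise, for all indices below two if the jumps are symmetric and stable-like. Both papers treat $n^{-1/8}$ as the efficient rate.

Liu and Liu allow $w$ to be a semimartingale whose drivers are correlated with those of the price, and they remove it as a nuisance. Our starting point is that $w$ carries information. Both $w_t$ and $X_t$ can be located to within about $n^{-1/4}$, far more precisely than $c_t$. Movements of volatility that are shared with these two processes can therefore be tracked rather than averaged over, and a longer window can be used. Small jumps limit this strategy, because they cannot be told apart from the Brownian movements of the price that drive volatility.

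This paper makes three contributions.

First, we find the exact minimax rate (Theorems 1 and 4). It is
$$r_n=\sqrt{\varsigma}\,n^{-1/8}\vee r_{n,\beta}\vee n^{-1/6},\qquad r_{n,\beta}=n^{-(4-\beta)/16}(\log n)^{(2-\beta)/8}, \tag{2}$$
where $\varsigma$ measures the unspanned part of volatility. If a continuous volatility and a nondegenerate noise level are driven by $B$ and one further Brownian motion, then $\varsigma=0$. In that case (2) is polynomially faster than $n^{-1/8}$ for every $\beta<2$.

Second, we prove that $r_{n,\beta}$ cannot be improved even by a statistician who knows the entire model (Theorem 3). This differs from earlier jump barriers. The bound of Jacod and Reiß (2014) comes from ignorance of the Lévy measure. Jumps of known law do not slow the estimation of a constant volatility (Aït-Sahalia and Jacod, 2007), and Lévy jumps do not slow the estimation of leverage or of the volatility of volatility (Y. Liu, 2026). Here the obstacle is the realized path of the small jumps.

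Third, we give confidence intervals that shrink faster than $n^{-1/8}$ (Theorem 2). We also show that noise and jumps together cost arbitrarily little in the exponent when the noise level determines the state (Theorem 5).

Several ingredients have precedents. Munk and Schmidt-Hieber (2010a) showed that the noise level is easier to estimate than volatility. Chen and Mykland (2017) regress noise variance on volatility, and Chaker and Meddahi (2013) use such a link for forecasting. Nelson and Foster (1994) use returns to predict volatility innovations in a filter. González Cázares and Ivanovs (2021) recover the Brownian part of a noiseless Lévy process, up to a linear drift, by thresholding, and Lemma 3 adapts their idea. Faster spot rates are also known under one-sided noise (Bibinger, 2024), through a different mechanism. To our knowledge, the rate $r_{n,\beta}$ and the gain in rate from the noise level are new.

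Section 2 gives the model, Section 3 the estimator and Section 4 the results. Section 5 concludes. All proofs are in the Appendix.

## 2. Model setup

Fix $\Lambda\ge2$, an integer $K\ge1$ and $\beta\in(1,2)$. All continuous-time processes are progressively measurable for a filtration $(\mathcal F_t)$ in which $W=(B,\widetilde B)^\top$ is a standard planar Brownian motion.

### 2.1 Latent log-price process

We take $\sigma,w>0$. The variance $c=\sigma^2$ and the squared noise level $q=w^2$ satisfy
$$dq_t=b^q_t\,dt+\eta_t\,dB_t+\eta'_t\,d\widetilde B_t,\qquad dc_t=b^c_t\,dt+\tilde\sigma_t\,dB_t+\tilde\sigma'_t\,d\widetilde B_t+dU_t. \tag{3}$$

**Assumption 1.** The processes $b,b^q,b^c,\eta,\eta',\tilde\sigma,\tilde\sigma'$ are bounded by $\Lambda$, and $c,q$ take values in $[\Lambda^{-1},\Lambda]$. For $Z=\eta,\eta',\tilde\sigma,\tilde\sigma'$,
$$E(Z_t-Z_{t'})^2\le\Lambda|t-t'|. \tag{4}$$
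Moreover $E|\eta'_\tau|^{-1}\le\Lambda$, and $U$ is càdlàg with $E(U_t-U_{t'})^2\le\varsigma^2|t-t'|$, where $\varsigma\in[0,\Lambda]$.

Thus $\widetilde B$ is the innovation of the noise level that is orthogonal to $B$, and the condition on $\eta'_\tau$ says that this innovation is present. The process $U$ collects everything else that moves volatility, including further Brownian factors and jumps.

The jumps of $X$ have compensator $F_t(dx)\,dt$. Those of size at most one enter $J$ in compensated form.

**Assumption 2.** There are indices $\beta_1,\dots,\beta_K\in[1,\beta]$ and processes $a^{l,\pm}$, with values in $[0,\Lambda]$ and satisfying (4), such that $F_t(|x|>1)\le\Lambda$ and
$$\int_0^1\Big|F_t\big(\pm(x,1]\big)-\sum_{l=1}^Ka_t^{l,\pm}(x^{-\beta_l}-1)\Big|\,dx\le\Lambda .$$

This is the stable-like structure of Jacod and Todorov (2016) and Liu and Liu (2022), written in terms of the compensator. The indices are unknown and may be arbitrarily close to one another. No symmetry is imposed, and $K$ and $\beta$ are only upper bounds.

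### 2.2 Market microstructure noise

**Assumption 3.** The sequence $\chi$ is stationary, centered, Gaussian and independent of $\mathcal F_1$. Its autocovariance satisfies $\rho(0)=1$, $\sum_{l\in\mathbb Z}|\rho(l)|\le\Lambda$, and $\rho(l)=0$ for $|l|>n^{1/4}$.

We write $\mathcal P_n(\beta,\varsigma)$ for the class of models satisfying Assumptions 1–3. The number $\varsigma$ may depend on $n$.

## 3. Spot volatility estimator

### 3.1 Pre-averaging

Put $p=\lceil\sqrt n\rceil$ and $\delta=p/n$. For an integer $k$, let $h=k\delta$ and
$$i_j=\lfloor n\tau\rfloor-(k+1-j)p,\qquad t_j=i_j/n .$$
Block $j$ consists of the indices $i_j,\dots,i_{j+1}-1$. We use only blocks $-1,\dots,k$, which precede $\tau$.

With $\Delta_iY=Y_i-Y_{i-1}$ and $g_m(x)=\sqrt2\sin(2\pi mx)$ for $m=1,2$, define
$$\overline Y_{j,m}=\frac1{\sqrt\delta}\sum_{i=1}^{p-1}g_m(i/p)\,\Delta_{i_j+i}Y .$$
Sine weights go back to Reiß (2011). Their antisymmetry cancels the asymmetry of the jumps, as differencing does in Jacod and Todorov (2014).

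We also need estimates of the noise level and of the continuous part of the price. Fix a smooth, odd, compactly supported function $T_0$ with $T_0(x)=x$ on $[-1,1]$. Let $\varepsilon=4\Lambda\sqrt{\delta\log n}$ and $T(x)=\varepsilon T_0(x/\varepsilon)$. Set
$$\widehat q_j=\frac1{p-1}\sum_{i=1}^{p-1}(\Delta_{i_{j-2}+i}Y)^2,\qquad D_l=\frac1p\sum_{i=0}^{p-1}(Y_{i_{l+1}+i}-Y_{i_l+i}),\qquad \widehat X_j=\sum_{l=0}^{j-3}T(D_l).$$

### 3.2 Spot volatility estimator

The construction has three steps.

1. **Regression replaces kernel smoothing.** For $1\le j\le k$, let
$$z_j=(1,j,\widehat X_j,\widehat q_j)^\top,\qquad \omega_j=z_k^\top\Big(\sum_{l=1}^kz_lz_l^\top\Big)^{-1}z_j, \tag{5}$$
with $\omega_j=1/k$ if the matrix is singular. Then $S_m(u)=\sum_j\omega_j\cos(u\overline Y_{j,m})$ is the fitted characteristic function at the last block.

2. **A projection removes the jump bias.** For $u\in(0,1]$, let $y_m$ be the vector with entries
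$$y_{m,i}=-\frac{2}{(2^iu)^2}\log\big(S_m(2^iu)\vee n^{-1}\big),\qquad 0\le i\le2K .$$
Let $\mathcal M$ be the set of vectors $(v+\sum_{l\le K}A_lx_l^i)_{0\le i\le 2K}$ with $v\in\mathbb R$, $A_l\ge0$ and $x_l\in[1/2,2^{\beta-2}]$. We call $v$ the level of the vector. Let $\widehat v_m$ be the smallest level among the points of $\mathcal M$ nearest to $y_m$ in the maximum norm.

3. **Two frequencies remove the noise bias.** The quantity $\widehat v_m$ estimates $c_\tau+m^2\lambda q_\tau$, where $\lambda=4\pi^2\sum_l\rho(l)$. We therefore put
$$\widehat c_\tau=(4\widehat v_1-\widehat v_2)/3 .$$

## 4. Asymptotic properties

**Theorem 1.** Let $r_n$ be given by (2), and take $u=1$ and $k=\lceil r_n^{-2}\rceil$. Then
$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P_n(\beta,\varsigma)}P\big(|\widehat c_\tau-c_\tau|>xr_n\big)=0 .$$

The sampling error is of order $(\delta/h)^{1/2}$. The regression leaves three errors: $\varsigma\sqrt h$ from unspanned volatility, $\sqrt h\,\varepsilon^{1-\beta/2}$ from jumps below the threshold, and $h$ from drifts and changing coefficients. Balancing each against the sampling error gives the three terms of (2).

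A slightly shorter window gives feasible inference.

**Theorem 2.** Suppose that $r_n=O(n^{-\gamma'})$, and let $0<\gamma<\gamma'$. Take $u=1/\log n$ and $k=\lceil n^{2\gamma}\rceil$. Along any sequence of models in $\mathcal P_n(\beta,\varsigma)$,
$$\frac{\widehat c_\tau-c_\tau}{\big\{\frac29(16\widehat v_1^2+\widehat v_2^2)\sum_j\omega_j^2\big\}^{1/2}}\ \to^d\ \mathcal N(0,1),$$
and the denominator is $O_P(n^{-\gamma})$.

When $\varsigma=0$, every $\gamma<\frac16\wedge\frac{4-\beta}{16}$ is allowed. This range always extends beyond $1/8$.

We now turn to lower bounds. The first holds in each individual model of the following kind.

**Assumption 4.** Let $W^w\ne\pm B$ be a standard Brownian motion that is a fixed linear combination of $B$ and $\widetilde B$. Let $B^\circ$ be a Brownian motion independent of $W$. The model does not depend on $n$, has constant initial values, and satisfies
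$$dX_t=b_X(V_t)\,dt+s(V_t)\,dB_t+dL_t,\qquad dV_t=b_V(V_t)\,dt+\alpha_1dB_t+\alpha_2dW^w_t+\alpha_3dB^\circ_t . \tag{6}$$
In addition:

- $b_X$ and $b_V$ are bounded and Lipschitz, $s\in C_b^3$, $\inf s>0$, and the derivative $\dot s$ has no zero;
- $L$ is an independent Lévy process without Gaussian part, whose Lévy measure dominates a positive multiple of $|x|^{-1-\beta}dx$ near zero;
- $w$ is adapted to $W^w$ and bounded away from zero;
- $\chi$ is an independent centered stationary Gaussian sequence whose spectral density is bounded away from zero.

The coefficient $\alpha_1$ is the leverage that remains after controlling for the noise level.

**Theorem 3.** Fix a model satisfying Assumption 4. The suprema below run over all measurable functions $\widetilde c$ of $Y_0,\dots,Y_n$, and these functions may depend on the model.

(i) If $\alpha_1\neq0$, then
$$\lim_{x\downarrow0}\limsup_{n\to\infty}\sup_{\widetilde c}P\big(|\widetilde c-c_\tau|\le x\,r_{n,\beta}\big)=0 .$$

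(ii) If $\alpha_3\ne0$, the same holds with $n^{-1/8}$ in place of $r_{n,\beta}$.

Consider a model that satisfies Assumptions 1–4. If $\alpha_3\neq0$, its best possible rate is exactly $n^{-1/8}$. If $\alpha_3=0$, $\alpha_1\ne0$ and $\beta\ge4/3$, its best possible rate is exactly $r_{n,\beta}$. In both cases $\widehat c_\tau$, which uses only past data and no knowledge of the coefficients, has the rate of the best procedure that knows the model and uses the whole sample.

The conclusion of Theorem 3 passes to any model that coincides, with probability arbitrarily close to one, with models satisfying Assumption 4. This covers Heston volatility under the Feller condition: take $V$ proportional to $\sigma$ and modify the coefficients outside a compact set.

**Theorem 4.** If $\Lambda$ exceeds an absolute constant, there is $x>0$ such that, for every sequence $\varsigma=\varsigma_n\in[0,\Lambda]$,
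$$\liminf_{n\to\infty}\ \inf_{\widetilde c}\ \sup_{\mathcal P_n(\beta,\varsigma)}P\big(|\widetilde c-c_\tau|>xr_n\big)\ge\tfrac14 .$$
Hence $r_n$ is the minimax rate.

For $\varsigma=0$ there is a phase transition at $\beta=4/3$. Below it the minimax rate is $n^{-1/6}$, and from it onward the jumps determine the rate.

The jump barrier disappears when the price is not needed as a regressor.

**Theorem 5.** Under Assumptions 1–3, suppose that $c_t$ and all $a_t^{l,\pm}$ are fixed but unknown $C^\infty$ functions of $(t,q_t)\in[0,1]\times[\Lambda^{-1},\Lambda]$. Fix an integer $d\ge1$. In (5), use the regressors $z_j=(j^a\widehat q_j^{\,a'})_{0\le a<d,\ 0\le a'<2d}$, and take $u=1$ and $k=\lceil n^{d/(2d+1)}\rceil$. Then
$$\widehat c_\tau-c_\tau=O_P\big(n^{-d/(4d+2)}\big).$$

An example is a noise variance that is a nonconstant affine function of $c$, with jump intensities that are constant or proportional to $c$. As $d$ grows, the exponent tends to $1/4$, the exponent of kernel estimators on data without noise.

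**Table 1.** Exponents $\gamma$ of the rate $n^{-\gamma}$, ignoring logarithms. The first row gives limiting values and requires no stable-like structure.

| | $\beta=3/2$ | $\beta=7/4$ | $\beta=15/8$ |
|---|---|---|---|
| Figueroa-López and Wu (2024) | $1/8$ | $1/16$ | $1/32$ |
| Liu and Liu (2022), symmetric jumps | $1/8$ | $1/8$ | $1/8$ |
| Theorems 1 and 4, fixed $\varsigma>0$ | $1/8$ | $1/8$ | $1/8$ |
| Theorems 1 and 4, $\varsigma=0$ | $5/32$ | $9/64$ | $17/128$ |
| Theorem 5 | any $\gamma<1/4$ | any $\gamma<1/4$ | any $\gamma<1/4$ |

## 5. Conclusion and future work

The rate $n^{-1/8}$ is the cost of volatility movements that are shared neither with the price nor with the noise level. When there are none, faster rates are available. For $\beta\ge4/3$, infinite variation jumps then set the exact limit $r_{n,\beta}$, even if their law is known.

Three questions remain. Our window depends on $\beta$ and $\varsigma$, and we have not studied a data-driven choice. For $\beta<4/3$ we determine the minimax rate, but in a fixed model with $\alpha_3=0\ne\alpha_1$ our bounds leave a gap between $r_{n,\beta}$ and $n^{-1/6}$. Finally, we have neither optimized constants nor examined finite-sample performance.

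## Appendix

We first collect notation, then prove seven lemmas, and finally prove the theorems.

### A.1 Preliminary definitions

In Lemmas 1–5, constants $C$ depend only on $\Lambda,K,\beta,T_0$, and all order symbols are uniform over the class and over blocks. We write $O_2(x)$ for a variable with $L^2$ norm at most $Cx$. Note that $1/p\le\delta$.

The estimator uses only increments over $[t_{-1},\tau]$. With probability $1-O(h)$, this interval contains no jump larger than one. For Theorems 1, 2 and 5 we may therefore delete such jumps from $X$.

Integrating the tails in Assumption 2 over $[y/2,y]$ and using their monotonicity gives $F_t(|x|>y)\le Cy^{-\beta}$. Let $f$ be deterministic, bounded by 2 and supported on an interval of length $2\delta$. Then, for $\sqrt\delta\le y\le1$,
$$E\Big[\Big(\int f(t)\,(b_t\,dt+dJ_t)\Big)^2\wedge y^2\Big]\le C\delta y^{2-\beta}. \tag{7}$$
Indeed, the compensated jumps below $y$ have variance at most $C\delta y^{2-\beta}$. A larger jump occurs with probability at most $C\delta y^{-\beta}$. The remaining drift is at most $C\delta y^{1-\beta}$.

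For $\mathcal F_1$-measurable $x_i$, Assumption 3 gives
$$E\Big[\Big(\sum x_i\chi_i\Big)^2\,\Big|\,\mathcal F_1\Big]\le\Lambda\sum x_i^2 . \tag{8}$$
Define $\overline\chi_{j,m}$ in the same way as $\overline Y_{j,m}$. For $p>4$,
$$\sum_ig_m(i/p)=0,\qquad \frac1p\sum_ig_m(i/p)g_{m'}(i/p)=1_{\{m=m'\}},$$
$$\operatorname{Cov}(\overline\chi_{j,m},\overline\chi_{j',m'})=m^2\lambda1_{\{j=j',\,m=m'\}}+O(n^{-1/4}). \tag{9}$$
To see (9), sum by parts. The coefficient of $\rho(l)$ is $1_{\{j=j'\}}\int_0^1\dot g_m\dot g_{m'}+O((1+|l|)/p)$, and only $|l|\le n^{1/4}$ contributes.

Let $\mathcal G_j=\mathcal F_{t_j}\vee\sigma(\chi_i:i<i_{j-1})$. The sequence $(\chi_i)_{i\ge i_j}$ is independent of $\mathcal G_j\vee\mathcal F_1$. Statistics of block $j$ are $\mathcal G_{j+2}$-measurable, so $z_j$ is $\mathcal G_j$-measurable.

Finally, let $\theta_t=(c_t,q_t,(a_t^{l,\pm})_l)$, so that $\theta_t-\theta_{t'}=O_2(|t-t'|^{1/2})$. For a value $\theta$, let $F^\theta$ be the measure with density $\sum_la^{l,\pm}\beta_l|x|^{-1-\beta_l}$ on $0<\pm x\le1$, and put
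$$\psi_\theta(v)=\int(e^{\mathrm ivx}-1-\mathrm ivx)\,F^\theta(dx).$$
This is linear in $\theta$, with coefficients bounded by $C(v^2\wedge|v|^\beta)$.

### A.2 Auxiliary lemmas

**Lemma 1.** Let $f_0=f_{2p}=0$ and $|f_{i+1}-f_i|\le y/(p\sqrt\delta)$. Put $H=\sum_{i=1}^{2p-1}f_i\Delta_{i_j+i}Y$ and $s_f^2=\operatorname{Var}\sum_i(f_{i+1}-f_i)\chi_i$. Then
$$E[e^{\mathrm iH}\mid\mathcal G_j]=\varphi_f(\theta_{t_j})+O_2\big((y+y^2)\sqrt\delta\big),$$
where
$$\varphi_f(\theta)=\exp\Big\{\frac1n\sum_i\Big(\psi_\theta(f_i)-\frac{cf_i^2}2\Big)-\frac{qs_f^2}2\Big\}.$$

*Proof.* The noise part of $H$ is $-\sum_i(f_{i+1}-f_i)w_{(i_j+i)/n}\chi_{i_j+i}$. By (8), replacing $w$ by $w_{t_j}$ changes it by $O_2(y\sqrt\delta)$. After this replacement it contributes the factor $\exp(-q_{t_j}s_f^2/2)$.

Let $f(t)$ be the step function with values $f_i$, so that $|f(t)|\le y/\sqrt\delta$. Put $H_t=\int_{t_j}^tf\,dX$ and $m_t=E[e^{\mathrm iH_t}\mid\mathcal F_{t_j}]$. Itô's formula gives
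$$dm_t=E[e^{\mathrm iH_t}\Psi_t(f(t))\mid\mathcal F_{t_j}]\,dt,\qquad \Psi_t(v)=\mathrm ivb_t-\tfrac12c_tv^2+\int(e^{\mathrm ivx}-1-\mathrm ivx)F_t(dx).$$
The integral over $(0,1]$ equals $\int_0^1\mathrm iv(e^{\mathrm ivx}-1)F_t((x,1])\,dx$, and the negative side is analogous. Writing $\Psi^0(v)=\psi_{\theta_{t_j}}(v)-c_{t_j}v^2/2$, Assumption 2 therefore yields
$$|\Psi_t(v)-\Psi^0(v)|\le C|v|+Cv^2|\theta_t-\theta_{t_j}| .$$
Since $\operatorname{Re}\Psi^0\le0$, variation of constants gives
$$\Big|m_{t_{j+2}}-\exp\int\Psi^0(f(t))\,dt\Big|\le\int E\big[|\Psi_t-\Psi^0|(f(t))\,\big|\,\mathcal F_{t_j}\big]\,dt=O_2\big((y+y^2)\sqrt\delta\big).\qquad\square$$

Apply the lemma to $H=u\overline Y_{j,m}$. The imaginary part of the exponent cancels, because $\operatorname{Im}\psi_\theta$ is odd and $g_m(1-x)=-g_m(x)$. Also,
$$\operatorname{Re}\psi_\theta(v)=-\sum_lC_l(a^{l,+}+a^{l,-})|v|^{\beta_l}+O(1),\qquad C_l=\beta_l\int_0^\infty\frac{1-\cos x}{x^{1+\beta_l}}\,dx .$$
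Together with (9), this gives, uniformly in $0<u\le4^K$,
$$E[\cos(u\overline Y_{j,m})\mid\mathcal G_j]=\phi_{m,u}(\theta_{t_j})+O_2(\sqrt\delta), \tag{10}$$
$$\phi_{m,u}(\theta)=\exp\Big\{-\frac{u^2}2(c+m^2\lambda q)-\sum_lA_{l,m}(\theta)u^{\beta_l}\Big\},$$
where $A_{l,m}(\theta)=C_l\delta^{1-\beta_l/2}(a^{l,+}+a^{l,-})\,p^{-1}\sum_i|g_m(i/p)|^{\beta_l}\ge0$.

**Lemma 2.** Let $\varrho=2(1-\rho(1))$. Then $\varrho\ge1/C$, and $\|\widehat q_j-\varrho q_{t_j}\|_{L^\nu}\le C_\nu\sqrt\delta$ for every $1\le\nu<\infty$.

*Proof.* The spectral density of $\chi$ has mass one and is at most $\Lambda/(2\pi)$. At least half of its mass therefore lies outside $[-\pi/(2\Lambda),\pi/(2\Lambda)]$, which bounds $\varrho$ from below.

On block $j-2$, write $\Delta_iY=w_{t_j}\Delta_i\chi+x_i$. By the Burkholder–Davis–Gundy inequalities, $\sum(\Delta_iX)^2$ is bounded in every $L^\nu$, and $w_{i/n}-w_{t_j}$ is of order $\sqrt\delta$ in every $L^\nu$. Hence the block average of $x_i^2$ has $L^\nu$ norm at most $C_\nu\delta$.

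The block average of $(\Delta_i\chi)^2$ is a Gaussian quadratic form with mean $\varrho$ and variance at most $C/p$. Its centered $L^\nu$ norm is therefore at most $C_\nu\sqrt\delta$. The Cauchy–Schwarz inequality handles the cross term. $\square$

**Lemma 3.** If $h\le C\varepsilon^{\beta/2}$, there is an $\mathcal F_{t_0}$-measurable $\kappa$ such that, for $1\le j\le k$,
$$\widehat X_j=j\kappa+\int_{t_0}^{t_j}\sigma_t\,dB_t+O_2\big(\sqrt\delta+h+\sqrt h\,\varepsilon^{1-\beta/2}\big).$$

*Proof.* We have $D_l=\sum_if_i\Delta_{i_l+i}Y$ with $f_i=\min(i,2p-i)/p$. Let $D_l^c$ be the contribution of $\int\sigma\,dB$ and of the noise, and let $D_l^*=T(D_l)-D_l^c$. Then
$$|D^*_l|\le C\big(|D_l-D_l^c|\wedge\varepsilon\big)+C|D_l^c|1_{\{|D_l^c|>\varepsilon\}} .$$
Both parts of $D_l^c$ are sub-Gaussian with variance parameter at most $2\Lambda^2\delta$, so $P(|D^c_l|>\varepsilon)\le4/n$. With (7) this gives
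$$E(D_l^*)^2\le C\delta\varepsilon^{2-\beta}. \tag{11}$$

Next, write $T_0(x)=\int\sin(vx)\check T(v)\,dv$ with a Schwartz function $\check T$. Apply Lemma 1 to $vD_l/\varepsilon$, with $y=|v|\sqrt\delta/\varepsilon$. Since $E[D_l^c\mid\mathcal G_l]=0$, we obtain
$$E[D^*_l\mid\mathcal G_l]=\mu(\theta_{t_l})+O_2(\delta),\qquad \mu(\theta)=\varepsilon\int\operatorname{Im}\varphi_{vf/\varepsilon}(\theta)\,\check T(v)\,dv .$$
Here $\operatorname{Im}\varphi_{vf/\varepsilon}=e^{-I_1}\sin I_2$, where $I_1\ge0$ and $I_2$ are linear in $\theta$. The coefficients of $I_1$ are at most $Cv^2$, and those of $I_2$ are at most $C\delta\varepsilon^{-\beta}|v|^\beta$. Thus $\mu$ and its gradient are bounded by $C\delta\varepsilon^{1-\beta}$. With $\kappa=\mu(\theta_{t_0})$,
$$E[D_l^*\mid\mathcal G_l]-\kappa=O_2\big(\delta+\delta\varepsilon^{1-\beta}\sqrt h\big).$$
Summing over $l$ gives $O_2(h+h^{3/2}\varepsilon^{1-\beta})$, and $h^{3/2}\varepsilon^{1-\beta}\le C\sqrt h\,\varepsilon^{1-\beta/2}$ by hypothesis.

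The variables $D_l^*-E[D_l^*\mid\mathcal G_l]$ are orthogonal at lags of at least three. By (11), their sum is $O_2(\sqrt h\,\varepsilon^{1-\beta/2})$.

Finally, $\sum_{l\le j-3}D_l^c$ telescopes to $\int_{t_0}^{t_j}\sigma\,dB+O_2(\sqrt\delta)$. The number of summands differs from $j$ by at most two, and $|\kappa|\le C\sqrt\delta$. $\square$

**Lemma 4.** Suppose that $k\to\infty$ and $h\le C\varepsilon^{\beta/2}$. Put
$$e_n=\sqrt\delta+h+\sqrt h\,(\varsigma+\varepsilon^{1-\beta/2}),\qquad \zeta_{j,m}(u)=\cos(u\overline Y_{j,m})-E[\cos(u\overline Y_{j,m})\mid\mathcal G_j].$$
For any deterministic $u=u_n\in(0,4^K]$,
$$S_m(u)=\phi_{m,u}(\theta_\tau)+\sum_j\omega_j\zeta_{j,m}(u)+O_P(e_n),\qquad \sum_j\omega_j\zeta_{j,m}(u)=O_P(k^{-1/2}).$$

*Proof.* By Assumption 1, $P(|\eta'_{t_0}|<x)\le2\Lambda x+o(1)$. It therefore suffices to work on the $\mathcal F_{t_0}$-measurable event $\{|\eta'_{t_0}|\ge x\}$, with constants that may depend on the fixed $x>0$. On this event
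$$\Sigma=\begin{pmatrix}\sigma_{t_0}&0\\ \eta_{t_0}&\eta'_{t_0}\end{pmatrix}$$
has a bounded inverse. Define the column vectors
$$\tilde z_j=\Big(1,\ \frac jk,\ \frac{\Sigma^{-1}}{\sqrt h}\binom{\widehat X_j-j\kappa}{\widehat q_j/\varrho-q_{t_0}}\Big),\qquad z_j^0=\Big(1,\ \frac jk,\ \frac{W_{t_j}-W_{t_0}}{\sqrt h}\Big).$$
Freezing the coefficients of the Brownian integrals at $t_0$ costs $O_2(h)$, as do the drifts. Lemmas 2 and 3 thus give
$$\tilde z_j-z_j^0=O_2\big(k^{-1/2}+\sqrt h+\varepsilon^{1-\beta/2}\big). \tag{12}$$

The vector $\tilde z_j$ is the image of $z_j$ under an invertible matrix that does not depend on $j$. Hence, when $G=k^{-1}\sum_j\tilde z_j\tilde z_j^\top$ is invertible,
$$\omega_j=k^{-1}\tilde z_k^\top G^{-1}\tilde z_j,\qquad \sum_j\omega_j\tilde z_j=\tilde z_k . \tag{13}$$
By (12), $G$ differs by $o_P(1)$ from the corresponding matrix for $z^0_j$. The law of that matrix depends only on $k$. It converges to the law of the Gram matrix of $1,t,B_t,\widetilde B_t$ in $L^2[0,1]$, which is almost surely invertible. So $G^{-1}=O_P(1)$.

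Now expand $\phi=\phi_{m,u}$ around $\theta_{t_0}$. The variation of the $a^{l,\pm}$ contributes $O_2(\delta^{1-\beta/2}\sqrt h)$. Let $\Delta$ denote an increment from $t_0$ to $t_j$. Since $c$ is bounded, the second-order remainder in $(c,q)$ is at most
$$C\{(\Delta c-\Delta U)^2+|\Delta U|+(\Delta q)^2\}=O_2(h+\varsigma\sqrt h).$$
Up to an error of the same order, the linear term is a bounded $\mathcal F_{t_0}$-measurable linear form in $W_{t_j}-W_{t_0}$. By (12) there is consequently a vector $\vartheta$, not depending on $j$, with $\phi(\theta_{t_j})=\vartheta^\top\tilde z_j+O_2(e_n)$. Then (10) gives
$$\cos(u\overline Y_{j,m})=\vartheta^\top\tilde z_j+\zeta_{j,m}(u)+O_2(e_n).$$

Multiply by $\omega_j$, sum, and use (13). The first term becomes $\vartheta^\top\tilde z_k=\phi(\theta_\tau)+O_2(e_n)$. The last is $O_P(e_n)$ by the Cauchy–Schwarz inequality. The vectors $\tilde z_j\zeta_{j,m}(u)$ are bounded in $L^2$ and orthogonal at lags of at least two, so their average is $O_2(k^{-1/2})$. $\square$

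**Lemma 5.** The estimator $\widehat v_m$ is well defined. If $y^*\in\mathcal M$ has level $v$, then $|\widehat v_m-v|\le C\|y_m-y^*\|_\infty$.

*Proof.* We use the annihilating polynomial of Prony's method. Let $y,y'\in\mathcal M$ have levels $v,v'$ and nodes $x_l,x'_l$. Write $\prod_l(x-x_l)(x-x'_l)=\sum_{i=0}^{2K}p_ix^i$. Then
$$\sum_ip_i(y_i-y_i')=(v-v')\prod_l(1-x_l)(1-x_l').$$
Since $\sum|p_i|\le4^K$ and the product is at least $(1-2^{\beta-2})^{2K}$, we get $|v-v'|\le C\|y-y'\|_\infty$.

The level is therefore unique and continuous. On bounded subsets of $\mathcal M$, both $v$ and $\sum_lA_l=y_0-v$ are bounded, so $\mathcal M$ is closed and nearest points exist. Any nearest point to $y_m$ lies within $2\|y_m-y^*\|_\infty$ of $y^*$. $\square$

The last two lemmas concern a model satisfying Assumption 4. Constants may now depend on that model, uniformly for bounded $\alpha_1,\alpha_2,\alpha_3$. Put $N=\sqrt n$, $X^c=X-L$ and $\mathbf W=(B,W^w,B^\circ)$. The covariance matrix of $\mathbf W$ is nonsingular.

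Given $W^w$, the covariance matrix of the noise dominates $\lambda_0^2I$ for a constant $\lambda_0>0$. The sample can thus be generated, using independent randomization, from the *reduced data*
$$\big(W^w,\ (X^c_{i/n}+L_{i/n}+\lambda_0\xi_i)_{0\le i\le n}\big),$$
where the $\xi_i$ are standard normal variables, independent of each other and of $(\mathbf W,L)$. It suffices to treat randomized estimators based on the reduced data. We call $(\mathbf W,\xi,L)$ the *input*.

Let $1/N\le h\le\tau\wedge(1-\tau)$ and $0<r\le C\sqrt h$. A right-continuous step function $\Phi$ and a Lipschitz function $\Gamma$ form an *admissible* pair if:

- both vanish before $\tau-h$ and are constant after $\tau+h$;
- both have total variation at most $3r$;
- $|\Phi_1|\le r\sqrt h$ and $\Gamma_1=0$.

For such a pair, solve the following system with the initial values of (6):
$$\begin{aligned}
dB'_t&=dB_t-NR_t\,s(V'_t)^{-1}dt,\qquad R=X'-X^c-\Phi,\\
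dV_t'&=b_V(V'_t)\,dt+\alpha_1dB_t'+\alpha_2dW_t^w+\alpha_3dB_t^\circ+d\Gamma_t,\\
dX'_t&=b_X(V_t')\,dt+s(V_t')\,dB_t' .
\end{aligned} \tag{14}$$
The coefficients are locally Lipschitz with linear growth, so there is a unique solution and it has all moments. Set $\mathbf W'=(B',W^w,B^\circ)$ and $\xi'_i=\xi_i-R_{i/n}/\lambda_0$. By construction,
$$X'_{i/n}+L_{i/n}+\lambda_0\xi_i'=X^c_{i/n}+(L+\Phi)_{i/n}+\lambda_0\xi_i . \tag{15}$$
The jumps $\Phi$ on the right have been moved into the Brownian motion and the noise on the left.

**Lemma 6.** Let $\pi_t=\int_0^te^{-N(t-t')}d\Phi_{t'}$ and $R^*=R+\pi$. For an admissible pair,
$$N^2E\int_0^1(R^*_t)^2dt+E\sum_i(R^*_{i/n})^2\le CNhr^2, \tag{16}$$
$$s(V_\tau')^2-c_\tau=2\dot s(V_\tau)\big\{\alpha_1(\Phi_\tau-\pi_\tau)+s(V_\tau)\Gamma_\tau\big\}+O_P(r\sqrt h), \tag{17}$$
uniformly in the pair.

*Proof.* Put $g(t)=E(V_t'-V_t)^2$. From (14),
$$dR^*=-NR^*dt+(b_X(V')-b_X(V))\,dt+(s(V')-s(V))\,dB,$$
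and hence
$$E(R_t^*)^2\le C\int_0^te^{-N(t-t')}g(t')\,dt'. \tag{18}$$

Let $\bar s$ be a primitive of $s$. Apply Itô's formula to $\bar s(V)-\alpha_1X^c$ and to $\bar s(V')-\alpha_1X'$. The terms in $dB$ and $dB'$ cancel, and the remaining coefficients are Lipschitz. Therefore
$$\bar s(V'_t)-\bar s(V_t)=\alpha_1(\Phi_t-\pi_t)+\int_0^ts(V')\,d\Gamma+I_t,\qquad EI_t^2\le C\int_0^tg, \tag{19}$$
where $I_t$ includes $\alpha_1R_t^*$. The first two terms on the right are bounded by $Cr$. Since $\inf s>0$, Gronwall's inequality gives $g\le Cr^2$.

It follows that $V'_t-V_\tau=O_2(\sqrt h)$ for $|t-\tau|\le h$, and so
$$\int_0^ts(V')\,d\Gamma=s(V_\tau)\Gamma_t+O_2(r\sqrt h). \tag{20}$$
The first two terms in (19) vanish before $\tau-h$. After $\tau+h$ they are $O_2(r\sqrt h+re^{-N(t-\tau-h)})$. Their second moments thus integrate to at most $Cr^2h$, and a second application of Gronwall's inequality gives $\int_0^1g\le Cr^2h$. Integrating (18), and summing it over the grid with $n/N=N$, proves (16).

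For (17), use (19) and (20) at $t=\tau$. The function $s^2\circ\bar s^{-1}$ has derivative $2\dot s\circ\bar s^{-1}$ and bounded second derivative, and $r^2\le Cr\sqrt h$. $\square$

We use Föllmer's entropy inequality in the form of Lehec (2013, Proposition 1). Adding an adapted drift $\int a_t\,dt$ to a standard Brownian motion produces a law whose relative entropy with respect to Wiener measure is at most $\frac12E\int|a_t|^2dt$. The $\xi_i$ can be represented as Brownian increments after time one, so the inequality also covers shifts of $\xi$ that depend on $\mathbf W$. By (16) and Pinsker's inequality,
$$\Big(B-\int \frac{NR^*}{s(V')}\,dt,\ W^w,\ B^\circ,\ \big(\xi_i-R^*_{i/n}/\lambda_0\big)_i\Big) \tag{21}$$
is within total variation distance $Cr\sqrt{Nh}$ of $(\mathbf W,\xi)$.

**Lemma 7.** There are sequences $h\to0$ and $\bar r\asymp r_{n,\beta}$ with the following property. Fix $a\in(0,1]$ and let $r=a\bar r$. For large $n$ there is a random $\Phi$, independent of the input, such that $(\Phi,0)$ is admissible and $\Phi_\tau-\pi_\tau=r(1+o(1))$. Moreover, both
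$$(\mathbf W,\xi,L+\Phi)\qquad\text{and}\qquad(\mathbf W',\xi',L)$$
are within total variation distance $Ca+o(1)$ of $(\mathbf W,\xi,L)$, where $C$ does not depend on $a$.

*Proof.* *Construction.* For a small constant $\kappa_0>0$ to be chosen, put
$$\epsilon_0=\kappa_0\sqrt{\frac{\log n}N},\qquad h=(N\epsilon_0^{2-\beta})^{-1/2},\qquad \bar r=(Nh)^{-1/2}=(h\epsilon_0^{2-\beta})^{1/2},\qquad M=\lceil r/\epsilon_0\rceil .$$
Then $\bar r\asymp r_{n,\beta}$, the integer $M$ grows polynomially, and
$$\frac{M^2\epsilon_0^\beta}h\to a^2,\qquad \frac{M^2}{Nh}=O\big(n^{-(2-\beta)/4}\big). \tag{22}$$

Divide $[\tau-h,\tau+h]$ into $2M$ cells of length $\ell=h/M$. By (22), $N\ell$ grows polynomially. In cell $j$, let $\Phi$ jump once, at a time $\tau_j$ that is uniform on the first half of the cell. Its value after that jump is
$$\epsilon_0\big(\min(j,2M-j)+\upsilon_j/4\big)\quad(j<2M),\qquad r\sqrt h\,\upsilon_{2M}\quad(j=2M).$$
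The $\upsilon_j$ are uniform on $[0,1]$, and all these variables are independent.

Since $r\sqrt h=a/\sqrt N\le\epsilon_0/4$ for large $n$, every jump has modulus in $[3\epsilon_0/4,5\epsilon_0/4]$. The pair $(\Phi,0)$ is admissible, $|\Phi_\tau-r|\le2\epsilon_0=o(r)$, and $|\pi_\tau|\le3re^{-N\ell/2}=o(r)$.

*The added jumps are hidden among the jumps of $L$.* Add to a Poisson process $\Pi$ an independent point that has density $f$ with respect to the intensity measure. By Mecke's formula the likelihood ratio is $\sum_{x\in\Pi}f(x)$. Its variance is $\int f^2\le\sup f$, so the relative entropy is at most $\sup f$.

Given the earlier added points, the size of the $j$th jump is uniform on an interval of length $\epsilon_0/4$, or of length $a/\sqrt N$ if $j=2M$. By the lower bound on the Lévy measure, $\sup f\le C\epsilon_0^\beta/\ell$ in each cell, with an extra factor $O(\sqrt{\log n})$ in the last one. The chain rule over cells and the convexity of relative entropy bound the total by
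$$C\big(M+O(\sqrt{\log n})\big)M\epsilon_0^\beta/h=Ca^2+o(1).$$
Pinsker's inequality proves the claim for $(\mathbf W,\xi,L+\Phi)$.

*They are also hidden in the Brownian motion and the noise.* Let $P_0$ be the law of $(\mathbf W,\xi)$. For fixed $\Phi$, let $\mathcal T_\Phi$ add the drift $N\pi_t/s(V_t)$ to $B$ and add $\pi_{i/n}/\lambda_0$ to $\xi_i$. Here $V$ is computed from the shifted path through (6). The noise in that equation is additive, so $\mathcal T_\Phi$ is a well-defined map on paths. Let $Q_\Phi$ be the image of $P_0$ under this map.

Since $R=R^*-\pi$, the map $\mathcal T_\Phi$ sends (21) to $(\mathbf W',\xi')$. Given $\Phi$, the law of $(\mathbf W',\xi')$ is therefore within $Cr\sqrt{Nh}=Ca$ of $Q_\Phi$. As $L$ is independent of these variables, it remains to show that $\overline Q=E_\Phi Q_\Phi$ approaches $P_0$.

We use the second-moment method for sparse mixtures (Ingster, 1997). Let $\widetilde\Phi$ be an independent copy of $\Phi$. The density $dQ_\Phi/dP_0$ is a Girsanov exponential with integrand bounded by $CN|\pi_t|$, multiplied by the likelihood ratio of a deterministic Gaussian shift. A product of two such exponentials is a mean-one exponential times the exponential of their covariation. Hence
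$$E_{P_0}\Big[\frac{dQ_\Phi}{dP_0}\frac{dQ_{\widetilde\Phi}}{dP_0}\Big]\le\exp\Big\{CN^2\int|\pi\widetilde\pi|\,dt+C\sum_i|\pi_{i/n}\widetilde\pi_{i/n}|\Big\}\le\exp\Big\{A\sum_{j,j'}e^{-N|\tau_j-\widetilde\tau_{j'}|}\Big\},$$
where $A=C_1N\epsilon_0^2=C_1\kappa_0^2\log n$ and $C_1$ does not depend on $\kappa_0$.

The terms with $j\ne j'$ contribute at most $4AM^2e^{-N\ell/2}=o(1)$ to the exponent. The diagonal terms are independent. Using $e^{Ax}\le1+xe^A$ on $[0,1]$ and $Ee^{-N|\tau_j-\widetilde\tau_j|}\le4/(N\ell)$, we get
$$E_{P_0}\Big(\frac{d\overline Q}{dP_0}\Big)^2\le(1+o(1))\Big(1+\frac{4e^A}{N\ell}\Big)^{2M}\le(1+o(1))\exp\Big\{\frac{8M^2n^{C_1\kappa_0^2}}{Nh}\Big\}.$$
Choose $\kappa_0$ with $C_1\kappa_0^2<(2-\beta)/4$. By (22) the right side tends to one, so the total variation distance between $\overline Q$ and $P_0$ tends to zero. $\square$

### A.3 Proof of main theorems

**Proof of Theorem 1.** We have $h\asymp\delta/r_n^2$. By (2),
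$$\delta\le Cr_n^3,\qquad \varsigma\sqrt\delta\le Cr_n^2,\qquad \sqrt\delta\,\varepsilon^{1-\beta/2}\le Cr_n^2 .$$
These give $e_n\le Cr_n$ and $h\le C(\sqrt\delta/\varepsilon)\varepsilon^{\beta/2}\le C\varepsilon^{\beta/2}$. So Lemma 4 applies. Since $\phi_{m,2^i}\ge1/C$, it yields
$$y_{m,i}=c_\tau+m^2\lambda q_\tau+\sum_l2A_{l,m}(\theta_\tau)\,(2^{\beta_l-2})^i+O_P(r_n).$$
By Lemma 5, $\widehat v_m=c_\tau+m^2\lambda q_\tau+O_P(r_n)$. The noise term cancels in $4\widehat v_1-\widehat v_2$. $\square$

**Proof of Theorem 2.** The window is shorter than in Theorem 1, so Lemma 4 applies and $e_n\le Cr_n$. Both $\sqrt k\,e_n$ and the bound in (12) are polynomially small, and they remain negligible after multiplication by $u^{-2}$. We work on the event used in Lemma 4.

Let $Z_{j,m}$ be $\overline Y_{j,m}$ computed from $\sigma_{t_0}B_{i/n}+w_{t_0}\chi_i$. Given $\mathcal G_j$, it is centered Gaussian with variance $v_m=c_{t_0}+m^2\lambda q_{t_0}+O(n^{-1/4})$, which does not depend on $j$. By (7) and (8),
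$$E[(\overline Y_{j,m}-Z_{j,m})^2\wedge1]\le C(h+\delta^{1-\beta/2}).$$
For $u'=2^iu$, it follows that $2u'^{-2}(1-\cos(u'\overline Y_{j,m}))-Z_{j,m}^2\to0$ in $L^4$. Thus
$$-2u'^{-2}\zeta_{j,m}(u')=Z_{j,m}^2-v_m+\zeta'_j,\qquad E[\zeta_j'\mid\mathcal G_j]=0,\qquad \max_j\|\zeta'_j\|_{L^4}\to0 .$$

Let $\omega_j^0$ be the weights (5) formed from $z_j^0$, and put $\Xi_m=\sum_j\omega_j^0(Z_{j,m}^2-v_m)=O_P(k^{-1/2})$. By orthogonality at lags of at least two, the averages of $u'^{-2}(\tilde z_j-z_j^0)\zeta_{j,m}(u')$ and of $z_j^0\zeta_j'$ are $o_P(k^{-1/2})$. Using (12) and (13), we obtain
$$-2u'^{-2}\sum_j\omega_j\zeta_{j,m}(u')=\Xi_m+o_P(k^{-1/2}).$$
Since $\phi_{m,u'}\to1$, Lemma 4 and an expansion of the logarithm give
$$y_{m,i}=c_\tau+m^2\lambda q_\tau+\Xi_m+\sum_l2A_{l,m}(\theta_\tau)u^{\beta_l-2}(2^{\beta_l-2})^i+o_P(k^{-1/2}).$$
The variable $\Xi_m$ does not depend on $i$, so it is part of the level. Lemma 5 now shows that $\widehat v_m-v_m\to^p0$ and
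$$\widehat c_\tau-c_\tau=\sum_j\omega_j^0Z_j^*+o_P(k^{-1/2}),\qquad Z_j^*=\tfrac43(Z_{j,1}^2-v_1)-\tfrac13(Z_{j,2}^2-v_2).$$

Given $\mathcal F_{t_0}$, the families $(Z_{j,m})$ and $(z_j^0)$ are jointly Gaussian. They are uncorrelated because $\sum_ig_m(i/p)=0$, and hence they are independent. Condition on $\mathcal F_{t_0}$ and on all $z^0_j$. The $Z_j^*$ are then centered and 1-dependent, with bounded moments. By (9), their variance is $\frac29(16v_1^2+v_2^2)+o(1)$ and their lag-one covariance is $o(1)$.

We have $\sum_j(\omega_j^0)^2\ge1/k$ and $\max_j|\omega_j^0|=O_P(1/k)$. For a standardized sum of centered 1-dependent variables, the Kolmogorov distance to $\mathcal N(0,1)$ is at most an absolute constant times the sum of the third absolute moments (Chen and Shao, 2004, Theorem 2.6). Here that bound is $O_P(k^{-1/2})$. Finally,
$$k\sum_j\omega_j^2=\tilde z_k^\top G^{-1}\tilde z_k=k\sum_j(\omega_j^0)^2+o_P(1)=O_P(1),$$
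and Slutsky's lemma completes the proof. $\square$

**Proof of Theorem 3.** For each $a\in(0,1]$ we construct two coupled inputs with three properties:

- each is within total variation distance $Ca+o(1)$ of the true input;
- they produce the same reduced data;
- their spot variances are $c_\tau$ and $c_\tau+a\bar rH+o_P(\bar r)$, where $H$ is a function of $V_\tau$ without zeros.

For (i), take the two inputs of Lemma 7. They produce the same data by (15), and (17) gives $H=2\alpha_1\dot s(V_\tau)$.

For (ii), put $h=|\alpha_3|^{-1}N^{-1/2}$, $\bar r=|\alpha_3|^{1/2}n^{-1/8}$ and $r=a\bar r$. Take $\Phi=0$ and
$$\Gamma_t=r\,(1-|t-\tau|/h)_+ . \tag{23}$$
The first input is the true one. The second is $(B',W^w,B^\circ+\Gamma/\alpha_3,\xi',L)$. By (16) and the entropy inequality, its relative entropy is at most
$$C\big(Nhr^2+r^2/(\alpha_3^2h)\big)\le Ca^2 .$$
Again (15) and (17) apply, now with $H=2s(V_\tau)\dot s(V_\tau)$.

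In either case, let $\mathcal E=(\widetilde c-c_\tau)/\bar r$. Pass from the true input to the second input, then to the first, and then back to the true one. Uniformly in $\widetilde c$, this gives
$$P(|\mathcal E|\le x)\le P(|\mathcal E-aH|\le2x)+Ca+o(1).$$
Fix an integer $I$ and average over $a=i/I^2$, $1\le i\le I$. The events on the right are disjoint on $\{|H|>4xI^2\}$. Therefore
$$\limsup_n\sup_{\widetilde c}P(|\mathcal E|\le x)\le\frac{1+C}I+P(|H|\le4xI^2). \tag{24}$$
Let $x\downarrow0$ and then $I\to\infty$. $\square$

**Proof of Theorem 4.** In (6) take $s=2+\tanh$, $b_X=b_V=0$, $V_0=0$ and $W^w=\widetilde B$. Let $q=2+\tanh\widetilde B$, let the $\chi_i$ be independent, and let $L$ be a martingale with Lévy measure $\beta|x|^{-1-\beta}1_{\{|x|\le1\}}dx$. For $\Lambda$ large enough, the models below belong to $\mathcal P_n(\beta,\varsigma)$. We treat the three terms of (2) in turn.

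The choice $(\alpha_1,\alpha_2,\alpha_3)=(1,0,0)$ has $U=0$, and Theorem 3(i) gives the term $r_{n,\beta}$.

The term $\sqrt\varsigma\,n^{-1/8}$ matters only if $\varsigma\ge n^{-1/12}$. In that case take $(\alpha_1,\alpha_2,\alpha_3)=(0,0,\varsigma/\Lambda)$. The proof of Theorem 3(ii) applies with $h\to0$ and uniform constants. Since $|V_\tau|\le|B^\circ_\tau|$, the last probability in (24) tends to zero as $x\downarrow0$, uniformly in $n$.

For the term $n^{-1/6}$, take all $\alpha_i=0$, $h=n^{-1/6}$ and $r=ah$. Compare the models $V=0$ and $V=\Gamma$, with $\Gamma$ as in (23). Both have $U=0$ and bounded drift. This is the Lipschitz case of the bound in Munk and Schmidt-Hieber (2010b), and it follows here from (15) and (21) with $\Phi=0$. Indeed, the two laws of the data are within distance $Cr\sqrt{Nh}=Ca$, which is at most $1/2$ for small $a$. The two values of $c_\tau$ differ by more than $2r$ for large $n$. Under one of the two models, any estimator therefore errs by more than $r$ with probability at least $1/4$. $\square$

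**Proof of Theorem 5.** Here $h^d\asymp k^{-1/2}\asymp n^{-d/(4d+2)}$, and $\sqrt\delta\le Ck^{-1/2}$. We repeat the proof of Lemma 4, without needing Lemma 3. Put
$$x_j=\frac{\widehat q_j/\varrho-q_{t_0}}{\{h(\eta_{t_0}^2+\eta_{t_0}'^2)\}^{1/2}},\qquad \tilde z_j=\big((j/k)^ax_j^{a'}\big)_{a<d,\ a'<2d}.$$
This is again an invertible linear image of $z_j$, so (13) holds. By Lemma 2, the $x_j$ are bounded in every $L^\nu$. In each such norm they differ by $o(1)$ from the values at $j/k$ of a standard Brownian motion $W^*$. Hence $G$ converges in law to the Gram matrix of the functions $t^a(W_t^*)^{a'}$ on $[0,1]$.

These functions are almost surely linearly independent. Otherwise, choose a nonzero polynomial $P$ with $P(t,W^*_t)\equiv0$ whose degree in the second variable is minimal. That degree is positive, and by minimality $\partial_2P(t,W_t^*)\neq0$ for some $t\in(0,1)$. The implicit function theorem would make $W^*$ differentiable near $t$, which is impossible. Thus $G^{-1}=O_P(1)$.

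The process $\phi_{m,u}(\theta_t)$ is a function of $(t,q_t)$ whose derivatives are bounded uniformly in $n$. Expand it at $(t_0,q_{t_0})$, to degree $2d-1$ in $q$ and then to degree $d-1$ in $t$. The remainder is $O_2(h^d)$. Replacing $q_{t_j}$ by $\widehat q_j/\varrho$ costs $O_2(\sqrt\delta)$, by Lemma 2. With (10), we obtain
$$\cos(u\overline Y_{j,m})=\vartheta^\top\tilde z_j+\zeta_{j,m}(u)+O_2(k^{-1/2}).$$
The last paragraph of the proof of Lemma 4 gives $S_m(2^i)=\phi_{m,2^i}(\theta_\tau)+O_P(k^{-1/2})$. Lemma 5 then concludes the argument as in Theorem 1. $\square$
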